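# Continuous-time control replaces the extra qubit in measuring multi-time correlators

Claude

*Autonomous unpublished manuscript*

**Abstract.** One probe qubit was recently shown to reduce exponentially the cost of estimating multi-time correlators of an unknown unitary. That separation lets the experimenter act only between fixed time steps. We show that it disappears when the dynamics comes from a bounded Hamiltonian and instantaneous global controls can be applied at chosen times. For every such Hamiltonian on at least logarithmically many qubits, we estimate a $(k+1)$-time correlator, or all $2^k$ nested correlators, in polynomial evolution time, without ancillas or time reversal. On the known hard instances, $O(\log k)$ pulses per step reduce the cost of one correlator at constant error from $\Omega(2^k)$ to $O(k^2\log^2k)$. We also study fixed time steps with $1\le m\le d$ idle levels added to a $d$-dimensional system. For $k$ consecutive steps, a known input, constant error and $d\ge2^{4k}$, one correlator costs between $\Omega(\min\{2^k,\sqrt{d/m}\})$ and $O(kd/m)$ queries. In this setting, an inverse-polynomial fraction of a qubit is necessary and sufficient for polynomial cost.

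## I. Introduction

Multi-time correlators record how a many-body system responds to a sequence of perturbations. The standard way to measure one is to attach a probe qubit, whose two basis states send the system along two trajectories that interfere at the end [2,3]. Without a probe, nested commutators and anticommutators can be measured on the system itself [4–6]. However, an ordered $(k+1)$-time correlator is a sum of $2^k$ of these.

Du, Ma, Vedral and Sun [1] proved that an exponential cost is unavoidable for an unknown unitary $U$. One probe qubit gives $O(k)$ queries, whereas every adaptive system-only protocol needs $\Omega(2^k)$. Their bound treats each application of $U$ as indivisible. When $U=e^{-iH}$, an experimenter can also apply pulses while the evolution is under way, and existing methods do not show whether this helps. Control-free interferometry uses a known eigenstate as a reference [7], or recovers the phase of a Loschmidt amplitude, in which one of the two compared states is known [8,9]. In a multi-time correlator both states are unknown. Decoupling can turn a black-box Hamiltonian into a controlled one, but it needs a control qubit to do so [10]. We therefore ask:

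> *Is the extra qubit still worth an exponential factor if the experimenter can act during the evolution?*

For both tasks of Ref. [1], it is not. Given a bound on $\|H\|$ and instantaneous global control, we construct a system-only protocol of polynomial cost. It assumes no locality, symmetry or known eigenstate, and it only evolves forward in time. The two trajectories are run one after the other. While the second runs, a small part of the first is stored in a subspace of the system that is protected by dynamical decoupling.

This mechanism raises a second question: how much protected memory does the original model need? A qubit doubles the Hilbert-space dimension. We show that, for a known input, an inverse-polynomial relative increase already suffices for every unitary. On the hard instances of Ref. [1], no asymptotically smaller increase does.

## II. Results

The system has $n$ qubits and dimension $d=2^n$. It evolves under $U(t)=e^{-iHt}$, where $H$ is unknown and a bound $\|H\|\le\nu$ is given. We are also given Hermitian unitaries $O_1,\dots,O_{k+1}$, times $0\le t_1\le\dots\le t_{k+1}=T$ and a preparable input $\rho$. The input is *known* if it is a known mixture of pure states. With $O_j(t)=U(t)^\dagger O_jU(t)$, the targets are

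$$C=\operatorname{Tr}[O_{k+1}(t_{k+1})\cdots O_1(t_1)\rho],$$

$$F_\sigma=\frac{(-i)^{|\sigma|}}{2^{k+1}}\operatorname{Tr}\Big(\rho\,[\cdots[O_{k+1}(t_{k+1}),O_k(t_k)]_{\sigma_k}\cdots,O_1(t_1)]_{\sigma_1}\Big),\qquad\sigma\in\{0,1\}^k.$$

Here $[\cdot,\cdot]_0$ is the anticommutator and $[\cdot,\cdot]_1$ is the commutator.

Both tasks reduce to overlaps of two trajectories. For known unitaries $R_j$ and $R_j'$, let

$$W=R_{k+1}U(t_{k+1}-t_k)R_k\cdots R_1U(t_1),\qquad Q=\operatorname{Tr}(W\rho W'^\dagger),\tag{1}$$

where $W'$ is built in the same way from the $R'_j$. For $b\in\{0,1\}^k$, let $Q_b$ be the overlap with $R_j=O_j^{b_j}$ and $R'_j=O_j^{1-b_j}$ for $j\le k$, together with $R_{k+1}=O_{k+1}$ and $R'_{k+1}=I$. Expanding the brackets gives the identities [1]

$$C=Q_{1\cdots1},\qquad F_\sigma=\tfrac12\,i^{|\sigma|}\,\mathbb E_b[(-1)^{\sigma\cdot b}Q_b],\tag{2}$$

with $b$ uniform. They hold for all real times.

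### A. Polynomial cost without a probe

**Theorem 1 (System-only estimation for Hamiltonian dynamics, informal).** *Allow instantaneous global control at chosen times. Put $X=(\nu T+k+1)/\varepsilon$. There is an $M=O(X\log^2X)$ such that, if $d\ge M^2$, the following hold for every $H$ with $\|H\|\le\nu$, to additive error $\varepsilon$ and with high probability.*

1. *Known input: $C$ can be estimated in total evolution time $O(TM\varepsilon^{-2})$, and all $F_\sigma$ in time $O(kTM\varepsilon^{-2})$. Only unitaries and projective measurements on the system are used.*
2. *Unknown input: the same bounds hold with $M^2$ in place of $M$, using general instruments on the system.*

The formal statement is Theorem S2. To compare it with Ref. [1], write any of its hard unitaries as $e^{-iH}$ with $\|H\|\le\pi$. These instances have $T=k\le n/5$, a known input and constant error. The total evolution times are as follows.

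| Model | One correlator | All nested correlators |
|---|---|---|
| One probe qubit [1] | $O(k)$ | $O(k^2)$ |
| System only, control at integer times [1] | $\Omega(2^k)$ | $\Omega(k2^k)$ |
| System only, $O(\log k)$ pulses per step | $O(k^2\log^2k)$ | $O(k^3\log^2k)$ |

In the last row, distinct control times are at least $\Omega(1/\log^2k)$ apart. A polylogarithmic increase in control speed thus removes both exponential separations.

The starting point is that the two trajectories need not be present at the same time. Split the Hilbert space into $M$ equal *cells*, and suppose for a moment that a spare idle cell is available. Begin with a superposition of the input $\psi$ and a reference vector in the spare cell, and run $W$. Measure which cell contains $W\psi$, in a way that gives the reference the same label at random. Move that component into the spare cell, turn the reference into $\psi$, and run $W'$. Interfering the result with the stored component gives a signal proportional to $Q/\sqrt M$. This loss occurs once. If the trajectories are run together without a probe, a constant factor is lost at every observation time.

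The system can supply the spare cell itself. Reflection pulses confine a state to a subspace [11], and Uhrig's timing does so to high order with few pulses [12,13]. The pulses also disturb the trajectory running outside the cell. We move the cell to a random position after each short block of evolution, so that the average disturbance is of order $1/M$ per block, up to logarithms. The stored state acquires an unknown phase. To the required accuracy this phase depends only on the spectrum of $H$ and the pulse times, so it cancels between the two halves of the run.

The construction also applies in the original model, without extra pulses, when $U$ has a large trace. For a known input and polynomially large $d$, the cost is polynomial whenever $|\operatorname{Tr}U|/d\ge1-O((\log T)/T)$ (Corollary S1).

### B. The fraction of a qubit needed for stroboscopic dynamics

We now return to indivisible queries and add $m$ idle levels, so that a query acts as $U\oplus I_m$. Enlarging the space in this way is a known method for controlling unknown operations [14]. The added memory amounts to $\log_2(1+m/d)$ qubits.

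**Theorem 2 (Memory and queries, informal).** *Let $1\le m\le d$, and let the input be known.*

1. *For every $U$, $O(T(d/m)\varepsilon^{-2})$ forward queries suffice to estimate $C$. A further factor $O(k)$ suffices for all $F_\sigma$.*
2. *For $T=k\le n/4$ and constant error, every adaptive protocol that estimates $C$ needs $\Omega(\min\{2^k,\sqrt{d/m}\})$ forward queries in the worst case.*

In the regime of part 2, the cost is polynomial in $k$ exactly when $m/d\ge1/\mathrm{poly}(k)$. The exponential advantage therefore needs much less than one qubit. On the other hand, a single reference level, which is enough for Loschmidt amplitudes, leaves the cost exponential.

The formal statements are Theorems S1 and S3. Comparing two states on one cell resembles inner-product estimation with limited quantum communication [15,16]. There the states occupy separate registers, whereas here they are two branches of one register. The lower bound uses the hard ensemble and the contraction mechanism of Ref. [1]. The simulation theorem of that paper does not cover idle levels, so we give a different argument.

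## III. Discussion

The lower bounds of Ref. [1] hold for stroboscopic access, but they do not extend to bounded Hamiltonians under continuous-time control. The resource that they isolate is a subspace shielded from the dynamics. This subspace can be a small fraction of the whole space, and Hamiltonian evolution allows it to be created inside the system.

A probe remains much simpler in practice. Our controls are global, instantaneous and noiseless, and a run lasts $2T$ rather than $T$. We make no claim about local or noisy control.

Three questions remain open. We do not know whether the overhead $M$ in Theorem 1 is optimal, or how to close the gap in Theorem 2. Our method also covers only quantities that reduce to overlaps of two trajectories. A probe that is flipped many times interferes exponentially many trajectories, and it may retain an exponential advantage in continuous time.

## Methods

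### Operational models

A continuous-time system-only protocol alternates evolutions $e^{-iHs}$, for chosen $s\ge0$, with instantaneous instruments on $\mathbb C^d$. Its cost is the sum of the durations $s$. Fixing $s=1$ recovers the model of Ref. [1]. In the idle-level model, the instruments act on $\mathbb C^d\oplus\mathbb C^m$ and the cost is the number of queries to $U\oplus I_m$. Classical memory and adaptivity are unrestricted in all three models.

Each run of our protocols carries a complex classical weight $w$ with $|w|\le1$. We write $[A_v,B_v]$ for a weighted instrument that returns a label $v$ and acts, on average, as $X\mapsto A_vXB_v^\dagger$. The label is omitted when it takes only one value. To *read out* $Y$ means to finish with a weighted measurement whose mean is $\operatorname{Tr}(YX)$. Lemma S1 constructs both operations.

### Algorithm for estimating an overlap

Set $t_0=0$ and cut each interval $[t_{j-1},t_j]$ into $\lceil\nu(t_j-t_{j-1})\rceil$ equal blocks. This gives $L\le\nu T+k+1$ blocks, of lengths $\Delta_\ell\le1/\nu$.

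Draw a uniformly random Clifford unitary $G$. Let $G_\ell$ be $G$ followed by all the $R_j$ that precede block $\ell$, and let $G_{L+1}$ include every $R_j$. Evolution under $H_\ell=G_\ell^\dagger HG_\ell$ is available by conjugation with known unitaries. Using the same $G$ for the primed trajectory, we have

$$Q=\operatorname{Tr}(R\,\tilde W\tilde\rho\,\tilde W'^\dagger),\qquad\tilde W=e^{-iH_L\Delta_L}\cdots e^{-iH_1\Delta_1},\tag{3}$$

where $R=G_{L+1}'^\dagger G_{L+1}$ and $\tilde\rho=G^\dagger\rho G$.

Write $\mathbb C^d=\mathbb C^M\otimes\mathbb C^m$ with $m\ge M$. Cell $c$ has embedding $J_c=|c\rangle\otimes I_m$ and projector $P_c=J_cJ_c^\dagger$. Fix orthonormal vectors $\phi_1,\dots,\phi_M\in\mathbb C^m$ and put $\phi=M^{-1/2}\sum_v\phi_v$.

Let $V_\ell(c)$ denote evolution under $H_\ell$ for time $\Delta_\ell$, interrupted by the pulse $I-2P_c$ at the $p$ times

$$\Delta_\ell\sin^2\frac{j\pi}{2p+2},\qquad j=1,\dots,p.\tag{4}$$

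**Algorithm 1 (One run, known input).**

1. Sample $\psi$ from the mixture $\tilde\rho$. Draw independent uniform cells $c_\ell,c'_\ell$ and Pauli operators $\pi_\ell,\pi'_\ell$ on $\mathbb C^m$. Put $E_\ell=J_{c_\ell}\pi_\ell$ and $\bar P_\ell=I-P_{c_\ell}$, and likewise with primes.
2. Set $w=\|\bar P_1\psi\|$, and return $0$ if it vanishes. Prepare $(\bar P_1\psi/w+E_1\phi)/\sqrt2$ and apply $[\bar P_1,\,P_{c_1}]$.
3. *First trajectory.* For $\ell=1,\dots,L$, apply $V_\ell(c_\ell)$. If $\ell<L$, follow it by $[\bar P_{\ell+1}\bar P_\ell,\ E_{\ell+1}E_\ell^\dagger]$.
4. *Exchange.* Apply $[E'_1J_v^\dagger\bar P_L,\ \bar P'_1|\psi\rangle\langle\phi_v|E_L^\dagger]$ and record $v$.
5. *Second trajectory.* For $\ell=1,\dots,L$, apply $V'_\ell(c'_\ell)$. If $\ell<L$, follow it by $[E'_{\ell+1}E_\ell'^\dagger,\ \bar P'_{\ell+1}\bar P'_\ell]$.
6. Read out $Y=\bar P'_LRJ_vE_L'^\dagger$ and return $\hat Q=2\sqrt M\,w$.

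For an unknown input, start from $\tilde\rho$ with $w=1$ and make three changes.

- Replace step 2 by $[\bar P_1/\sqrt{2M},\ E_1J_u^\dagger/\sqrt2]$, which returns a label $u\in\{1,\dots,M\}$.
- Replace the second entry in step 4 by $M^{-1/2}\bar P'_1J_uE_L^\dagger$.
- Return $\hat Q=2Mw$.

### Physical intuition underlying the lower bound

The hard instance hides a sign in the relative phase of two paths of random vectors. If the protocol follows both paths at once, their coherence halves at each step. It can avoid this loss by storing one path in the idle levels. However, it knows almost nothing about the random vectors, and a random vector that passes through $m$ levels returns with amplitude about $\sqrt{m/d}$. These two options give the two terms in Theorem 2.

# Supplementary Material

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\tau(X)=\operatorname{Tr}X/d$.

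## Appendix A: Sequential interferometry

The first lemma is a form of phase cycling [17].

**Lemma S1 (Weighted operations).**

1. *If $\sum_v(A_v^\dagger A_v+B_v^\dagger B_v)\preceq I$, then $[A_v,B_v]$ can be implemented with weights of modulus at most one.*
2. *Suppose that the $A_v$ and $B_v$ are partial isometries with mutually orthogonal initial spaces, and that $A_v^\dagger B_v=0$. Then a projective measurement followed by a unitary suffices.*
3. *If $\|Y\|\le1$ and $Y^2=0$, then $Y$ can be read out by a projective measurement, with weights of modulus at most one.*

*Proof.* Draw a uniform cube root of unity $\omega$. Use the Kraus operators $A_v+\omega B_v$, scaled by $1/\sqrt3$ and indexed by the outcome $(v,\omega)$, and multiply the weight by $\omega$. Since $\sum\omega=\sum\omega^2=0$,

$$\tfrac13\sum_\omega(A_v+\omega B_v)^\dagger(A_v+\omega B_v)=A_v^\dagger A_v+B_v^\dagger B_v,$$

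$$\tfrac13\sum_\omega\omega\,(A_v+\omega B_v)X(A_v+\omega B_v)^\dagger=A_vXB_v^\dagger.$$

Complete the instrument by an outcome of weight zero. This proves part 1, where $\omega$ is in general an outcome of the instrument.

In part 2, each $A_v+\omega B_v$ is a partial isometry whose initial space does not depend on $\omega$, and these spaces are orthogonal for different $v$. Hence $\omega$ can be drawn classically. Measure which initial space is occupied, and apply a unitary extension.

For part 3, draw $\omega$ classically, measure $\omega Y+\bar\omega Y^\dagger$, and multiply the weight by $\bar\omega$ times the result. The mean is $\operatorname{Tr}(YX)$. The square of this observable is $YY^\dagger+Y^\dagger Y\preceq I$, because the two terms have orthogonal supports. ∎

By linearity, the mean final weight of a run is obtained by composing these averaged maps and summing over the labels.

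**Theorem S1 (Upper bound with idle levels).** *Let $1\le m\le d$ and $M=\lceil d/m\rceil$. For every $U$, every known input and integer observation times, a run with $2T$ queries gives an unbiased estimate of $Q$ of modulus at most $2\sqrt M$.*

*Proof.* It suffices to treat a pure input $\psi$. Choose partial isometries $J_1,\dots,J_M$ from the idle levels into $\mathbb C^d$ such that $\sum_vJ_vJ_v^\dagger=\Pi$, the projector onto $\mathbb C^d$. Let $\phi$ be an idle unit vector.

Prepare $(\psi+\phi)/\sqrt2$, apply $[\Pi,I-\Pi]$, and run $W\oplus I$. The weighted state is $\frac12W|\psi\rangle\langle\phi|$. Next apply $[J_v^\dagger,\,M^{-1/2}|\psi\rangle\langle\phi|]$, which satisfies Lemma S1, and run $W'\oplus I$. Reading out $J_v$ gives the mean weight

$$\frac1{2\sqrt M}\sum_v\langle\psi|W'^\dagger J_vJ_v^\dagger W|\psi\rangle=\frac Q{2\sqrt M}.$$

Multiplying by $2\sqrt M$ gives the estimate. ∎

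Part 1 of Theorem 2 follows from Hoeffding's inequality, Eq. (2) and a union bound over $\sigma$.

## Appendix B: Protecting a cell of the system

This appendix analyses one block. We first show that, on average, the block reproduces the unpulsed evolution up to a scalar. We then show that the timing (4) makes the modulus of this scalar close to one.

### 1. The averaged block

Let $u_0,\dots,u_p$ be unitaries and put $u=u_p\cdots u_0$. With $Z_c=I-2P_c$, define

$$V_c=u_pZ_cu_{p-1}\cdots Z_cu_0,\qquad\zeta_c=\frac{\operatorname{Tr}(P_cV_c)}m,\qquad\Gamma_c=(I-P_c)V_c(I-P_c),$$

$$\Lambda=\frac1M\sum_c\overline{\zeta_c}\,\Gamma_c.$$

The operator $\Lambda$ is a contraction. Define also

$$f_0=u_0,\qquad f_j=u_j\big(f_{j-1}-2\tau(f_{j-1})I\big),\qquad\zeta=\tau(f_p).\tag{B1}$$

For the inner product $\tau(f^\dagger g)$, the map $f\mapsto f-2\tau(f)I$ is the reflection that reverses the unit vector $I$. Hence $\tau(f_j^\dagger f_j)=1$ and $|\zeta|\le1$. Conjugating all the $u_j$ by one unitary leaves $\zeta$ unchanged.

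**Lemma S2 (Averaged block).** *Conjugate all the $u_j$ by a uniformly random Clifford unitary $G$. Then*

$$\mathbb E_G\|\Lambda-\bar\zeta u\|\le\frac{6(p+2)^2}M.$$

*Proof.* Put $\zeta_{\rm av}=M^{-1}\sum_c\zeta_c$.

*The running trajectory.* The operator $\Gamma_c$ is obtained from $u$ by inserting $p+2$ contractions, each equal to $I-P_c$ or $I-2P_c$. Expand these factors, and group the terms by the first and last insertion at which a multiple of $P_c$ is chosen. Resumming the factors between them gives

$$\Gamma_c=u+\sum_{i\le j}X_j\,P_cY_{ij,c}P_c\,X'_i.$$

The unitaries $X_j$ and $X'_i$ do not depend on $c$. Moreover, $\|Y_{ii,c}\|\le2$, and $\|Y_{ij,c}\|\le4$ for $i<j$. Each sum $\sum_c\overline{\zeta_c}P_cY_{ij,c}P_c$ is block diagonal, so it obeys the same bound as a single term. Therefore

$$\|\Lambda-\overline{\zeta_{\rm av}}\,u\|\le\frac{2(p+2)+4\binom{p+2}2}M=\frac{2(p+2)^2}M.\tag{B2}$$

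*The stored state.* Let $D_c(f)=J_c^\dagger fJ_c-\tau(f)I_m$, so that $\sum_c\operatorname{Tr}D_c(f)=0$. For random $m\times m$ matrices $X_c$, use the norm

$$\|X\|_*^2=\mathbb E_G\,\frac1{Mm}\sum_c\|X_c\|_{\rm HS}^2.$$

The Clifford group is a unitary 2-design [18]. For traceless $f$, the twirl of $f\otimes f^\dagger$ is therefore

$$\frac{\operatorname{Tr}f^\dagger f}{d^2-1}\Big(\mathrm{Swap}-\frac Id\Big).$$

Applying this to the traceless part of $f_j$ yields

$$\|D(f_j)\|_*^2\le\frac{md-1}{d^2-1}\le\frac1M.\tag{B3}$$

We have $Z_cfJ_c=(f-2\tau(f)I)J_c-2J_cD_c(f)$. Write $V_{c,j}=u_pZ_c\cdots Z_cu_j$. Using this identity at each pulse gives

$$J_c^\dagger V_cJ_c=\zeta I+D_c(f_p)-2\sum_{j=1}^p(J_c^\dagger V_{c,j}J_c)\,D_c(f_{j-1}).\tag{B4}$$

By (B3), the left side is within $(2p+1)/\sqrt M$ of $\zeta I$ in the norm $\|\cdot\|_*$. The same argument applies to each shorter sequence. Thus $J_c^\dagger V_{c,j}J_c$ is within $(2p+1)/\sqrt M$ of some scalar $s_jI$, where $s_j$ does not depend on $c$ or $G$.

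Now take the normalised trace of (B4) and average over $c$. Scalar multiples of $D_c(f)$ contribute zero, so

$$\zeta_{\rm av}-\zeta=-\frac2{Mm}\sum_{j,c}\operatorname{Tr}\big[(J_c^\dagger V_{c,j}J_c-s_jI)\,D_c(f_{j-1})\big].$$

Cauchy–Schwarz gives $\mathbb E_G|\zeta_{\rm av}-\zeta|\le2p(2p+1)/M$. Adding (B2) proves the lemma. ∎

### 2. The return amplitude

**Lemma S3 (Uhrig timing).** *Let the $u_j$ be the evolutions under $H$ between the pulse times (4), in a block of length $\Delta$ with $\|H\|\Delta\le1$. Then*

$$1-|\zeta|^2\le\frac4{((p+1)!)^2}.$$

*Proof.* The cancellation used here is due to Uhrig, Yang and Liu [12,13]. We include its proof.

Let $H$ act by left multiplication on matrices, with the inner product $\tau(f^\dagger g)$. Let $P$ project onto the vector $I$, and let $Z=1-2P$. By (B1), $\zeta$ is the diagonal matrix element at $I$ of

$$V=u_pZ\cdots Zu_0=Z^p\,\mathcal T\exp\Big(-i\int_0^\Delta(H_++\chi(s)H_-)\,ds\Big).$$

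Here $H_\pm=(H\pm ZHZ)/2$, and $\chi=\pm1$ changes sign at each pulse. The Dyson term of order $r$ has norm at most $1/r!$. Words with an even number of factors $H_-$ commute with $Z$. We show that the other words have coefficient zero when $r\le p$.

Substitute $s=\Delta(1-\cos\theta)/2$, so that $\chi=\operatorname{sgn}\sin((p+1)\theta)$, and extend this function to all real $\theta$. Its Fourier frequencies are odd multiples of $p+1$. Up to a constant factor, the coefficient of the word $e_1,\dots,e_r\in\{0,1\}$ is $I_r(\pi)$, where

$$I_0=1,\qquad I_r(\theta)=\int_0^\theta\chi(\theta')^{e_r}\sin\theta'\,I_{r-1}(\theta')\,d\theta'.$$

Let $n_r=e_1+\dots+e_r$. We claim that, for $r\le p$, the function $I_r$ is $2\pi$-periodic and has parity $(-1)^{n_r}$. We also claim that each of its frequencies lies within $r$ of some $a(p+1)$ with $a\equiv n_r\pmod2$.

By induction, the integrand has these frequencies and the opposite parity. If $n_r$ is even, the integrand is odd and so has mean zero. If $n_r$ is odd, it has mean zero because $r\le p$ excludes frequency zero. Integration thus preserves periodicity. It can create a constant term only when $I_r$ is even, and in that case frequency zero is allowed. This proves the claim.

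An odd periodic function vanishes at $\pi$, so the odd words of order at most $p$ disappear. Hence

$$\sqrt{1-|\zeta|^2}=\|(1-P)VP\|\le\sum_{r>p}\frac1{r!}\le\frac2{(p+1)!}.\qquad∎$$

## Appendix C: Ancilla-free estimation for Hamiltonian dynamics

**Theorem S2 (Formal version of Theorem 1).** *Let $\|H\|\le\nu$, $\nu T>0$ and $0<\varepsilon,\delta\le1/2$. Let $L\le\nu T+k+1$ be the number of blocks. Choose the least integer $p$ and the least power of two $M$ such that*

$$((p+1)!)^2\ge\frac{16L}\varepsilon,\qquad M\ge\frac{48L(p+2)^2}\varepsilon,$$

*and assume $d\ge M^2$. Put $\kappa=1$ for a known input and $\kappa=2$ for an unknown input.*

*A run of Algorithm 1 uses evolution time $2T$ and $O(Lp)$ control times, and satisfies*

$$|\hat Q|\le2M^{\kappa/2},\qquad|\mathbb E\hat Q-Q|\le\varepsilon/2.$$

*With probability at least $1-\delta$, error $\varepsilon$ is achieved for $C$ with $O(M^\kappa\varepsilon^{-2}\log(1/\delta))$ runs, and for all $F_\sigma$ with $O(M^\kappa\varepsilon^{-2}(k+\log(1/\delta)))$ runs. For a known input, the controls are unitaries and projective measurements.*

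*Proof.* *Implementation.* The projectors $\bar P_\ell$ commute with each other, as do the $\bar P'_\ell$. The pairs in steps 2, 3 and 5 therefore satisfy part 2 of Lemma S1. So does the pair in step 4, once the factor $\|\bar P'_1\psi\|\le1$ is moved into the weight. Its initial spaces are the cells $v\ne c_L$ and the lines through the orthonormal vectors $E_L\phi_v$. The two modified pairs for an unknown input satisfy part 1. The readout satisfies part 3 because $E_L'^\dagger\bar P'_L=0$. Thus $|w|\le1$.

*The exact mean.* Put $S_\ell=E_\ell^\dagger V_\ell(c_\ell)E_\ell$ and $\Gamma_\ell=\bar P_\ell V_\ell(c_\ell)\bar P_\ell$. Write $S=S_L\cdots S_1$ and $\Gamma=\Gamma_L\cdots\Gamma_1$, and likewise with primes. For a known input and fixed $G$, $\psi$, cells and Pauli operators, composing the steps gives

$$\mathbb E\,w=\frac12\sum_v\overline{\langle\phi_v|S|\phi\rangle}\;\langle\psi|\Gamma'^\dagger R\,J_vS'J_v^\dagger\,\Gamma|\psi\rangle.$$

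For an unknown input, the corresponding expression is

$$\mathbb E\,w=\frac1{2M}\sum_{u,v}\operatorname{Tr}\big[R\,J_vS'J_v^\dagger\,\Gamma\tilde\rho\,(\Gamma'J_uSJ_u^\dagger)^\dagger\big].$$

Each Pauli operator appears in exactly one factor $S_\ell$ or $S'_\ell$. Averaging over it replaces that factor by its normalised trace. The labels can then be summed, using $\langle\phi_v|\phi\rangle=M^{-1/2}$ and $\sum_vJ_vJ_v^\dagger=I$. Finally, the cells are independent. In both cases we obtain

$$\mathbb E[\hat Q\mid G]=\operatorname{Tr}\big[R\,\Lambda_L\cdots\Lambda_1\,\tilde\rho\,(\Lambda'_L\cdots\Lambda'_1)^\dagger\big],$$

where $\Lambda_\ell$ and $\Lambda'_\ell$ are the averaged blocks of Appendix B.

*The bias.* The Hamiltonians $H_\ell$ and $H'_\ell$ are conjugate, and their blocks have the same pulse times. They therefore have the same scalar (B1), which we call $\zeta^{(\ell)}$. Replace the $2L$ averaged blocks one at a time using Lemma S2. All factors are contractions, so Eq. (3) gives

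$$\Big|\mathbb E\hat Q-Q\prod_{\ell=1}^L|\zeta^{(\ell)}|^2\Big|\le\frac{12L(p+2)^2}M.\tag{C1}$$

The right side is at most $\varepsilon/4$. By Lemma S3, the product differs from one by at most $4L/((p+1)!)^2\le\varepsilon/4$. Since $|Q|\le1$, the bias is at most $\varepsilon/2$.

*Sampling.* For $C$, apply Hoeffding's inequality to the real and imaginary parts of $\hat Q$. For the nested correlators, draw a fresh $b$ in each run and average $\frac12(-1)^{\sigma\cdot b}\operatorname{Re}(i^{|\sigma|}\hat Q)$. Equation (2), Hoeffding's inequality and a union bound over $\sigma$ complete the proof. ∎

Since $p=O(\log(L/\varepsilon))$, Theorem 1 follows. For $t_j=j-1$ and $\nu=\pi$, there are $4k$ blocks of length $1/4$. The spacings in (4) are then $\Omega(1/p^2)$, which gives the comparison in Section II A.

**Corollary S1 (Stroboscopic dynamics with large trace).** *In the model of Ref. [1], suppose that the input is known and that $|\tau(U)|\ge\theta$ for a given $\theta>0$. Put $\gamma=\theta^{2T}$, and let $M$ be the least power of two with $M\ge384T/(\varepsilon\gamma)$. If $d\ge M^2$, then $Q$ can be estimated to error $\varepsilon$ with probability $2/3$ using $O(T^2\varepsilon^{-3}\theta^{-6T})$ system-only queries.*

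*Proof.* Use one query per block and $p=0$, so that $\zeta^{(\ell)}=\tau(U)$. Lemma S2 and Eq. (C1) apply to arbitrary unitaries. The mean of $\hat Q$ is therefore within $48T/M\le\varepsilon\gamma/8$ of $|\tau(U)|^{2T}Q$.

With $O(M(\varepsilon\gamma)^{-2})$ runs, estimate this product to error $\varepsilon\gamma/4$. Repeat with $W'=W$, for which $Q=1$. The ratio of the two estimates has error at most $(\varepsilon\gamma/2)/(3\gamma/4)\le\varepsilon$. ∎

## Appendix D: Lower bound with idle levels

**Theorem S3 (Formal version of part 2 of Theorem 2).** *Let $k\ge2$, let $d\ge4k$ be even, and let $0\le m\le d$. Take $t_j=j-1$ and $O_j=O$, a traceless Hermitian unitary. There are a known pure input and ensembles $\mathcal D_\pm$, with $C=\pm1$, such that every adaptive protocol making at most $q$ queries to $U\oplus I_m$ satisfies*

$$\operatorname{TV}(\mathsf{Out}_+,\mathsf{Out}_-)\le q\,2^{1-k}+O(q\eta),\qquad\eta^2=\frac{m+k+q^2+q\log d}d.$$

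*Here $\mathsf{Out}_\pm$ is the output law averaged over $\mathcal D_\pm$. Consequently, estimating $C$ to error $1/3$ with probability $2/3$ requires*

$$q=\Omega\Big(\min\Big\{2^k,\ \sqrt{d/(m+k)},\ d^{1/4}\Big\}\Big).$$

All implicit constants are universal. We may assume that $q\ge1$ and that $\eta$ is below a small constant, since the first bound is otherwise trivial. We first bound what a protocol can do with the hidden vectors and the random completion. We then bound the coherence between the two paths and remove the queries one at a time.

### 1. The hard oracle family

We use the ensemble of Ref. [1, Appendix E]. Fix unit vectors $e_\pm$ with $Oe_\pm=\pm e_\pm$. The input is $a_0=(e_++e_-)/\sqrt2$, and $b_0=Oa_0$. Let $\mathcal H_\pm$ be the orthogonal complement of $e_\pm$ in its eigenspace.

In each $\mathcal H_\sigma$, $\sigma=\pm$, independently draw a Haar-random orthonormal frame with columns $x_{j,\sigma}$ for $1\le j\le k$ and $y_{j,\sigma}$ for $1\le j<k$. Put

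$$a_j=\frac{x_{j,+}+x_{j,-}}{\sqrt2},\qquad b_j=\frac{y_{j,+}+y_{j,-}}{\sqrt2}.$$

For $s=\pm1$, prescribe

$$Ua_{j-1}=a_j\ \ (1\le j\le k),\qquad Ub_{j-1}=Ob_j\ \ (1\le j<k),\qquad Ub_{k-1}=sOa_k.$$

Complete $U$ by an independent Haar unitary $\mathsf V$ between the orthogonal complements, which have dimension $D=d-2k$. Then $U^ka_0=a_k$ and $(OU)^kOa_0=sa_k$, so $C=s$.

We may assume that the protocol makes exactly $q$ queries, starts from a pure state, and has one Kraus operator per outcome. Let $\xi_h$ be its unnormalised vector at history $h$ just before query $t$, so that $\sum_h\|\xi_h\|^2=1$. Write

$$(U\oplus I_m)\xi_h=\mathsf S\xi_h+r_h.$$

Here $\mathsf S$ consists of the prescribed transitions and the identity on the idle levels, and $r_h$ is the output of the completion. For operators on the enlarged space, $\tau$ and $\tau_\pm$ denote the normalised traces of the compressions to $\mathbb C^d$ and $\mathcal H_\pm$.

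### 2. Hidden vectors and the completion

**Lemma S4 (A frame column stays hidden).** *Let $x\in\mathcal H_\sigma$ be a frame column, and let $P_x$ project onto all the other columns and the idle levels. Let $\{K_z\}$ satisfy $\sum_zK_z^\dagger K_z\preceq I$ and depend only on $h$ and the other columns. Put $N_x=\sum_zK_z^\dagger|x\rangle\langle x|K_z$ and*

$$g_1^2=\sum_z|\langle x|K_z|x\rangle-\tau_\sigma(K_z)|^2,\qquad g_2^2=\|P_xN_xP_x\|,\qquad g_3^2=\tau(N_x).$$

*Then $\mathbb E\sum_h\|\xi_h\|^2g_i^2=O(\eta^2)$ for $i=1,2,3$.*

*Proof.* Fix $h$ and the other columns. Under the Haar measure, $x$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/4$.

The variance of $\langle x|K_z|x\rangle$ is at most $\|K_z\|_{\rm HS}^2/d'^2$, and $\sum_z\|K_z\|_{\rm HS}^2\le2d$. For every unit vector $v$, the sequence $(\langle v|K_z|v\rangle)_z$ has norm at most one. The sequence of conditional means therefore differs from $(\tau_\sigma(K_z))_z$ by at most the trace-norm distance between the two normalised projectors, which is $O(k/d)$. Next, $g_2^2\le\operatorname{Tr}(P_xN_x)$, which has mean at most $(m+4k)/d'$. The mean of $g_3^2$ is at most $1/d'$. Each $g_i$ thus has conditional mean $O(\eta)$.

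Let $\mathsf K=\sum_zK_z\otimes|z\rangle$, which is a contraction. The three functions are, respectively, the Euclidean norm of $(\langle x|\otimes I)\mathsf Kx$ minus a fixed vector, the operator norm of $(\langle x|\otimes I)\mathsf KP_x$, and the Hilbert–Schmidt norm of $(\langle x|\otimes I)\mathsf K\Pi/\sqrt d$. Each is at most $2$ and is $2$-Lipschitz in $x$. Lévy's lemma [19] bounds the probability of exceeding the conditional mean by $y$ by $2e^{-cdy^2}$.

It remains to include the weights $\|\xi_h\|^2$. A unitary channel in dimension $d+m$ is dominated, in the completely positive order, by $(d+m)^2$ times the completely depolarising channel. This follows by comparing their Choi operators. Hence

$$\|\xi_h\|^2\le(2d)^{2q}p_h,$$

where $p_h$ is the history distribution with depolarising queries, which does not depend on $U$. Since $d\eta^2\ge q\log d$, a large enough constant $C_0$ gives

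$$\mathbb E\sum_h\|\xi_h\|^2\,\mathbf 1\{g_i>C_0\eta\}\le\frac1d.$$

The claim follows because $g_i\le2$ and $1/d\le\eta^2$. ∎

**Lemma S5 (The completion appears depolarising).** *Let $0\preceq X_h\preceq I$ depend only on $h$ and the frames. Then*

$$\mathbb E\sum_h\langle r_h|X_h|r_h\rangle=\mathbb E\sum_h\|r_h\|^2\tau(X_h)+O(\eta^2).$$

*Proof.* Let $\mathsf G$ be a $D\times D$ matrix with independent centred complex Gaussian entries of variance $1/D$. We use two facts established in Ref. [1], in Lemmas S6 and S3 and their proofs. Let $f$ be a vector-valued polynomial of degree at most $q<D$ in the matrix entries, with no conjugates. The first fact is

$$e^{-a}\,\mathbb E\|f(\mathsf G)\|^2\le\mathbb E\|f(\mathsf V)\|^2\le e^a\,\mathbb E\|f(\mathsf G)\|^2,\qquad a=\frac{q(q-1)}{D-q+1}.$$

The second is that, if $f$ takes values in $\mathbb C^D$ and $X$ is a fixed matrix, then

$$\Big|\mathbb E\langle\mathsf Gf|X|\mathsf Gf\rangle-\frac{\operatorname{Tr}X}D\,\mathbb E\|f\|^2\Big|\le\frac qD\|X\|\,\mathbb E\|f\|^2,\qquad f=f(\mathsf G).$$

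Fix $h$ and the frames. All queries are forward, so in a basis of the output complement $r_h=\mathsf Vf(\mathsf V)$ for such a polynomial $f$ of degree less than $q$. Let $X$ be the compression of $X_h$ to that complement. Then $\operatorname{Tr}X/D=\tau(X_h)+O(k/d)$.

Apply the first fact to $X^{1/2}\mathsf Vf$ and to $f$, and the second fact in between. The error is $O((q^2+k)/d)\,\mathbb E_{\mathsf V}\|r_h\|^2$. Sum over $h$ and average over the frames. ∎

### 3. Contraction of coherence

Put $\alpha_{j,h}=\langle a_j|\xi_h\rangle$ and $\beta_{j,h}=\langle b_j|\xi_h\rangle$. The coherence in layer $j$ before query $t$ is

$$\gamma_{j,t}=\mathbb E\sum_h|\alpha_{j,h}\beta_{j,h}|.$$

**Lemma S6 (Coherence decay).** *For $0\le j<k$ and every $t$, $\gamma_{j,t}\le2^{-j-1}+O(\eta)$.*

*Proof.* Orthogonality of $a_0$ and $b_0$ gives $\gamma_{0,t}\le1/2$. Before the first query the state does not depend on the frames, so $\gamma_{j,1}=O(1/d)$ for $j\ge1$.

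Let $\{K_z\}$ be the instrument that follows query $t$ at history $h$. For any column $x\in\mathcal H_\sigma$, the vector $\mathsf S\xi_h$ lies in $\mathbb Cx\oplus\operatorname{Ran}P_x$. Hence

$$\langle x|\xi_{hz}\rangle=\langle x|K_z|x\rangle\langle x|\mathsf S\xi_h\rangle+\langle x|K_zP_x\mathsf S\xi_h\rangle+\langle x|K_zr_h\rangle.$$

Compare this with $\tau_\sigma(K_z)\langle x|\mathsf S\xi_h\rangle$. After squaring and summing over $z$, the three errors are at most $g_1^2\|\xi_h\|^2$, $g_2^2\|\xi_h\|^2$ and $\langle r_h|N_x|r_h\rangle$. By Lemmas S4 and S5, each has expected sum $O(\eta^2)$ over $h$.

For $1\le j<k$, the prescribed transitions give

$$\langle x_{j,\sigma}|\mathsf S\xi_h\rangle=\frac{\alpha_{j-1,h}}{\sqrt2},\qquad\langle y_{j,\sigma}|\mathsf S\xi_h\rangle=\frac{\sigma\beta_{j-1,h}}{\sqrt2}.$$

With $\lambda_z^\pm=(\tau_+(K_z)\pm\tau_-(K_z))/2$, it follows that

$$\mathbb E\sum_{h,z}\Big(|\alpha_{j,hz}-\lambda_z^+\alpha_{j-1,h}|^2+|\beta_{j,hz}-\lambda_z^-\beta_{j-1,h}|^2\Big)=O(\eta^2).$$

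Since $\sum_z|\tau_\pm(K_z)|^2\le1$, we have $\sum_z(|\lambda_z^+|^2+|\lambda_z^-|^2)\le1$, and hence $\sum_z|\lambda_z^+\lambda_z^-|\le1/2$. Cauchy–Schwarz now gives

$$\gamma_{j,t+1}\le\tfrac12\gamma_{j-1,t}+O(\eta).$$

Iterate until $j=0$ or $t=1$. The errors form a geometric series. ∎

### 4. Completion of the lower bound

*Proof of Theorem S3.* Let $\mathsf S_0$ be $\mathsf S$ without the two transitions into the last layer. Consider the channel

$$\mathcal Q(\rho)=\mathsf S_0\rho\mathsf S_0^\dagger+\operatorname{Tr}[(I-\mathsf S_0^\dagger\mathsf S_0)\rho]\,\frac\Pi d.$$

It does not depend on $s$, on the completion, or on the columns $x_{k,\pm}$. Hybrid $t$ uses the true oracle for the first $t$ queries and $\mathcal Q$ for the rest. Hybrid $q$ is the true protocol, and hybrid $0$ is independent of $s$.

Fix an output event. In hybrids $t-1$ and $t$, it is represented just after query $t$ by the same effect $X=X_h$. This effect depends only on $h$ and the columns other than $x_{k,\pm}$. Write the true output of query $t$ as $v+e+r$, where

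$$v=\mathsf S_0\xi_h,\qquad e=\sum_{\sigma=\pm}\frac{\alpha+\sigma s\beta}{\sqrt2}\,x_{k,\sigma},\qquad r=r_h,$$

and $\alpha=\alpha_{k-1,h}$, $\beta=\beta_{k-1,h}$. The two event probabilities differ by the expected sum over $h$ of

$$\big(\langle r|X|r\rangle-\|r\|^2\tau(X)\big)+2\operatorname{Re}\langle v+e|X|r\rangle+2\operatorname{Re}\langle e|X|v\rangle+\big(\langle e|X|e\rangle-\|e\|^2\tau(X)\big).$$

The first term contributes $O(\eta^2)$ by Lemma S5.

For the second, let $P$ project onto all the columns and the idle levels. Then $|\langle v+e|X|r\rangle|\le\|\xi_h\|\,\|PXr\|$. Apply Lemma S5 to $XPX$, for which $\tau(XPX)\le(m+4k)/d$. By Cauchy–Schwarz, this term contributes $O(\eta)$.

For the last two terms, apply Lemma S4 to $x=x_{k,\pm}$ with the single operator $K=X$. The function $g_2$ bounds the third term and the cross term between $x_{k,+}$ and $x_{k,-}$. The function $g_1$ allows us to replace $\langle x_{k,\sigma}|X|x_{k,\sigma}\rangle$ by $\tau_\sigma(X)$. These steps cost $O(\eta)$ in total, and they leave

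$$\|e\|^2\Big(\frac{\tau_+(X)+\tau_-(X)}2-\tau(X)\Big)+s\operatorname{Re}(\bar\alpha\beta)\big(\tau_+(X)-\tau_-(X)\big).$$

The first bracket is $O(1/d)$, and the second term has modulus at most $|\alpha\beta|$.

Neighbouring hybrids therefore differ by at most $\gamma_{k-1,t}+O(\eta)\le2^{-k}+O(\eta)$, by Lemma S6. Summing over the $q$ queries and both signs proves the total variation bound.

An estimator with the stated accuracy determines $s$ with probability at least $2/3$, so the total variation distance is at least $1/3$. At least one of

$$\frac q{2^k},\qquad\frac{q^2(m+k)}d,\qquad\frac{q^4}d,\qquad\frac{q^3\log d}d$$

is then bounded below by a constant. This gives the query bound, because $(d/\log d)^{1/3}=\Omega(d^{1/4})$. For $d\ge2^{4k}$ and $m\ge1$, it becomes $\Omega(\min\{2^k,\sqrt{d/m}\})$. ∎
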